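# A SHORT GENERALIZATION ANALYSIS FOR MULTI-DIMENSIONAL CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis of multi-dimensional classification (MDC) states that, for $\ell_\infty$ Lipschitz losses, the generalization gap grows only logarithmically with the number of dimensions $q$ and the number of classes $k$. The existing proofs of such bounds pass through covering numbers and Dudley's entropy integral. We give a short proof that uses neither: we smooth the loss with Gaussian noise in the weights and show that each doubling of the variance costs the same small amount. The same argument covers $\ell_2$ Lipschitz losses, and it improves the constants and logarithmic factors in both cases. The original statement needs a correction. Its proof treats all the weights as one norm-bounded vector, and we show that the statement is false if the weight vectors are only bounded separately. Our theorem covers both readings, and its $\ell_\infty$ form is optimal up to logarithmic factors in each.

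## 1 INTRODUCTION

Multi-class classification attaches one class variable to each instance. Many objects call for several: a recording, for example, has a genre, a language and a mood. Multi-dimensional classification (MDC) predicts $q$ such variables at once, each with up to $k$ values. Both numbers can be large, so a useful generalization bound should depend on them only mildly.

Anonymous (2027), called the source paper below, states a bound of order $\widetilde O(1/\sqrt n)$ for $\ell_\infty$ Lipschitz losses (its main result, Theorem 20). It also states one of order $\widetilde O(\sqrt{q/n})$ for $\ell_2$ Lipschitz losses (its Theorem 12). The proofs move from Rademacher complexity to covering numbers, then to fat-shattering dimension, and then back to Rademacher complexity. A shorter known route bounds the covering numbers of linear classes directly (Zhang, 2002; Mustafa et al., 2021), but it still has to build nets and chain them. This leads to a question:

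*Can the logarithmic dependency on $q$ and $k$ be proved without discretizing the function class?*

It can. A Gaussian perturbation of the weights changes each score by a Gaussian variable, and the largest of $qk$ such variables has size about $\sqrt{\log(qk)}$. One change of variables and one telescoping identity turn this observation into the bound. The only learning-theoretic result we cite is the textbook Rademacher bound. Our contributions are as follows:

- We prove an elementary smoothing inequality (Lemma 4). It replaces the decomposition operators, covering numbers, fat-shattering dimension, Sudakov's minoration and the entropy integral.
- We deduce both bounds of the source paper, with smaller constants and logarithmic factors (Theorems 6 and 9).
- We show that the norm bound must apply to the whole weight vector (Proposition 11). Under separate norm bounds the printed theorems are false, and we prove the correct $\ell_\infty$ rate, $\sqrt{qk/n}$ up to logarithmic factors.

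## 2 PRELIMINARIES

Write $[n]=\{1,\dots,n\}$. The output space $\mathcal Y$ is a product of $q$ class spaces with at most $k$ labels each. The dataset $D=\{(x_i,y_i)\}_{i\in[n]}$ is drawn i.i.d. from a distribution on $\mathcal X\times\mathcal Y$. For a loss $\ell$, the expected and empirical risks are
$$R(f)=\mathbb E\,\ell(f(x),y),\qquad \widehat R_D(f)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).$$

### 2.1 Multi-Dimensional Classification

Fix feature maps $\Phi^j_s:\mathcal X\to\mathbb R^N$ for $j\in[q]$ and $s\in[k]$, and a set of weights $\mathcal W\subseteq\mathbb R^N$. For every $w\in\mathbb R^N$ put
$$f_w(x)=\Big(\max_{s\in[k]}\langle w,\Phi^j_s(x)\rangle\Big)_{j\in[q]},\qquad\text{and let}\qquad \mathcal F=\{f_w:w\in\mathcal W\}.\tag{1}$$

The source paper uses scores $\langle w^j_s,\phi^j_s(x)\rangle$. These have the form (1): stack all the $w^j_s$ into $w$, and let $\Phi^j_s$ equal $\phi^j_s$ in block $(j,s)$ and zero elsewhere. If all scores share one weight vector, take $\Phi^j_s=\phi^j_s$.

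The feature maps may be nonlinear, but they are not learned. The same holds in the source paper's proof, where the supremum over features stands outside the expectation.

### 2.2 Related Evaluation Metrics

Given a $\mu$-Lipschitz base loss $\ell_b$, the surrogate **Hamming Loss** is $\frac1q\sum_j\ell_b(f_j(x),y^j)$, and the surrogate **Matching Loss** is $\max_j\ell_b(f_j(x),y^j)$. An average or a maximum changes by at most the largest change in its entries. So both losses are $\mu$-Lipschitz in the $\ell_\infty$ norm, and therefore also in the $\ell_2$ norm.

### 2.3 Related Complexity Measures

**Definition 1** (Rademacher complexity). *For a tuple $u=(u_1,\dots,u_n)$ of bounded continuous functions on $\mathbb R^N$ and independent uniform signs $\epsilon_i$, let*
$$\mathfrak R(u)=\mathbb E_\epsilon\sup_{w\in\mathcal W}\frac1n\sum_{i=1}^n\epsilon_iu_i(w).$$

Clearly $\mathfrak R(u+v)\le\mathfrak R(u)+\mathfrak R(v)$, and $\mathfrak R(u)\le c$ if all $|u_i|\le c$. If $u_i(w)=\ell(f_w(x_i),y_i)$ on $\mathcal W$, then $\mathfrak R(u)$ is the empirical Rademacher complexity $\hat{\mathfrak R}_D(\mathcal L)$ of the loss class $\mathcal L$.

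## 3 BOUNDS FOR MDC WITH $\ell_2$ LIPSCHITZ LOSS

This section states the assumptions, then the smoothing inequality, and then its first consequence. **All proofs are given in full in the Appendix.**

**Assumption 2.** *The loss takes values in $[0,M]$, $\|w\|_2\le\Lambda$ for all $w\in\mathcal W$, and $\|\Phi^j_s(x)\|_2\le A$ for all $j,s,x$, where $M,\Lambda,A>0$. We write $B=\Lambda A$.*

**Assumption 3.** *For some $\mu>0$, all $f,f'\in\mathcal F$ and all $(x,y)$, we have $|\ell(f(x),y)-\ell(f'(x),y)|\le\mu\|f(x)-f'(x)\|_2$.*

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For $t>0$, define the smoothing operator
$$S_tu(w)=\mathbb E_g\,u(w+\sqrt t\,g),$$
which acts on tuples entry by entry. Variances of independent Gaussians add, so $S_tS_t=S_{2t}$.

**Lemma 4.** *Suppose that $\|w\|_2\le\Lambda$ on $\mathcal W$. Let $\psi_1,\dots,\psi_n:\mathbb R^N\to[0,M]$ be continuous, and let $\gamma>0$ satisfy $|\psi_i-S_t\psi_i|\le\gamma\sqrt t$ on $\mathbb R^N$ for all $i$ and all $t>0$. Then, for every integer $J\ge0$,*
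$$\mathfrak R(\psi)\le\frac{(J+1)\gamma\Lambda}{\sqrt n}+M2^{-J/2}.$$

**Remark 5.** *Smoothing any functions bounded by $c$ at variance $t$ leaves a complexity of at most $c\Lambda/\sqrt{nt}$. The difference $S_t\psi-S_{2t}\psi=S_t(\psi-S_t\psi)$ is such a smoothing, with $c=\gamma\sqrt t$. The two factors $\sqrt t$ cancel, so each doubling of the variance costs at most $\gamma\Lambda/\sqrt n$.*

From now on, let $L=\max\{0,\ln\frac{M\sqrt n}{\mu B}\}$.

**Theorem 6.** *Under Assumptions 2 and 3, for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f$ in the class (1) satisfy*
$$R(f)\le\widehat R_D(f)+3M\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{\mu B}{\sqrt n}\Big(6+16L\sqrt{q\ln(2k)}\Big).$$

**Remark 7.** *Suppose that $M\sqrt n\ge\mu B$, so that the logarithms in Theorem 12 of the source paper are nonnegative. That bound has the same first two terms as ours, and its remaining terms sum to at least*
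$$\frac{96^2\mu B\sqrt q}{\sqrt n}\Big(1+L\log_2(8en^2q^2k^2)\cdot\ln\sqrt{nq}\cdot\ln^{1/2}(nq)\Big).$$
*For $n\ge2$ we have $\ln\sqrt{nq}\cdot\ln^{1/2}(nq)\ge1/4$, so Theorem 6 implies it. For $n=1$ both bounds exceed $M$ and are trivial.*

## 4 BOUNDS FOR MDC WITH $\ell_\infty$ LIPSCHITZ LOSS

We now turn to the main theorem. Changing the norm changes only the value of $\gamma$ in Lemma 4.

**Assumption 8.** *For some $\mu>0$, all $f,f'\in\mathcal F$ and all $(x,y)$, we have $|\ell(f(x),y)-\ell(f'(x),y)|\le\mu\|f(x)-f'(x)\|_\infty$.*

**Theorem 9.** *Under Assumptions 2 and 8, for every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f$ in the class (1) satisfy*
$$R(f)\le\widehat R_D(f)+3M\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{\mu B}{\sqrt n}\Big(6+16L\sqrt{\ln(2qk)}\Big).$$

**Remark 10.** *In place of our last term, Theorem 20 of the source paper has*
$$\frac{24M}{\sqrt n}+\frac{192\mu B}{\sqrt n}\Big(1+\log_2(8en^2q^2k^2\mu^2)\ln\frac{M\sqrt n}{\mu B}\Big).$$
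*Once $n$ is large enough that $M\sqrt n\ge\mu B$ and $n\mu\ge1$, the second logarithm equals $L$ and the first is at least $\log_2(2qk)\ge\sqrt{\ln(2qk)}$. Theorem 9 then implies this bound, constants included. The printed expression needs some such convention, because it can be made arbitrarily negative by letting $B\to\infty$, or $\mu\to0$ with $\mu B$ fixed. Theorem 9 holds for all values of the parameters.*

## 5 GENERALIZATION BOUNDS FOR DIFFERENT WEIGHT CONSTRAINTS

Assumption 3 of the source paper bounds each $\|w^j_s\|_2$ by a constant, which we call $\Lambda_0$. Its display (12), on which both of its theorems rest, uses the equality
$$\sup_{\|w^j_s\|\le\Lambda_0}\sum_{i,j,s}\epsilon_{ijs}\langle w^j_s,\phi^j_s(x_i)\rangle=\Lambda_0\Big\|\sum_{i,j,s}\epsilon_{ijs}\phi^j_s(x_i)\Big\|.$$
This is correct when the $w^j_s$ are one shared vector. When they vary separately, the left side equals $\Lambda_0\sum_{j,s}\|\sum_i\epsilon_{ijs}\phi^j_s(x_i)\|$ instead. Theorem 9 applies in every case, with the following radii.

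| Constraint on the weights | $\Lambda$ | Rate in Theorem 9 |
|---|---|---|
| One shared vector of norm at most $\Lambda_0$, or $\sum_{j,s}\lVert w^j_s\rVert_2^2\le\Lambda_0^2$ | $\Lambda_0$ | $\widetilde O(1/\sqrt n)$ |
| $\sum_s\lVert w^j_s\rVert_2^2\le\Lambda_0^2$ for each $j$ | $\sqrt q\,\Lambda_0$ | $\widetilde O(\sqrt{q/n})$ |
| $\lVert w^j_s\rVert_2\le\Lambda_0$ for each $(j,s)$ | $\sqrt{qk}\,\Lambda_0$ | $\widetilde O(\sqrt{qk/n})$ |

No proof can remove the extra factors in the last two rows.

**Proposition 11.** *Let $I\subseteq[q]\times[k]$ be nonempty, with $\lambda_a>0$ for $a\in I$ and $\lambda_a=0$ otherwise. Take inputs in the unit ball of $\mathbb R^I$, features $\phi^j_s(x)=x$, and all weights with $\|w^j_s\|_2\le\lambda_{(j,s)}$. Use the Matching Loss with $\ell_b(t,y)=\min\{M,\max\{t,0\}\}$ and $M=\max_a\lambda_a$. Then Assumptions 2, 3 and 8 hold with $A=\mu=1$ and $\Lambda^2=\sum_a\lambda_a^2$. Moreover:*

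*(a) If $|I|=2n$ and $\lambda_a=1$ on $I$, there is a distribution for which $\sup_f(R(f)-\widehat R_D(f))\ge1/2$ with probability one.*

*(b) If $n\ge2\Lambda^2/\min_{a\in I}\lambda_a^2$, there is a distribution for which $\mathbb E_D\sup_f(R(f)-\widehat R_D(f))\ge\Lambda/(9\sqrt n)$.*

**Remark 12.** *In (a), take $q=2n$, $k=2$ and $I=[q]\times\{1\}$. These weights satisfy the last two rows of the table with $\Lambda_0=1$, and the gap is at least $1/2$. Theorem 20 of the source paper, read with $B=\Lambda_0A$, would bound this gap by $O(\log^2n/\sqrt n)$, so it is false under those constraints. The choice $q=2$, $k=n$, $I=[q]\times[k]$ likewise refutes its Theorem 12 for the third row. Part (b) shows that all three rates in the table are optimal up to logarithmic factors.*

**Remark 13** (Comparison with Related Work). *Logarithmic dependency on the number of outputs under a joint norm constraint is already known (Lei et al., 2019; Wu et al., 2021; Mustafa et al., 2021). Our contribution is the shorter proof. The closest method is the stochastic chaining of Zhou et al. (2022). **Appendix A.1 gives the details.***

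## 6 CONCLUSION

We derived both MDC bounds from one elementary inequality about Gaussian smoothing, and we showed that the radius of the whole weight vector determines the $\ell_\infty$ rate. The proof bypasses the source paper's contraction inequalities (its Lemmas 9 and 18) and does not reprove them. It also makes no claim about trained feature maps. Extending the argument to such maps is a natural next step.

## REFERENCES

Anonymous. Generalization analysis for multi-dimensional classification. Under review at ICLR, 2027.

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.

J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *JMLR*, 8:863–889, 2007.

D. J. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.

S. M. Kakade, K. Sridharan, and A. Tewari. On the complexity of linear prediction: Risk bounds, margin bounds, and regularization. *NIPS*, 2008.

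J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. *NIPS*, 2002.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5):2995–3021, 2019.

X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

D. McAllester. Simplified PAC-Bayesian margin bounds. *COLT*, 2003.

E. J. McShane. Extension of range of functions. *Bulletin of the AMS*, 40:837–842, 1934.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

W. Mustafa, Y. Lei, A. Ledent, and M. Kloft. Fine-grained generalization analysis of structured output prediction. *IJCAI*, 2021.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS*, 97:637–642, 1986.

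N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NIPS*, 2010.

L. Wu, A. Ledent, Y. Lei, and M. Kloft. Fine-grained generalization analysis of vector-valued learning. *AAAI*, 2021.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2:527–550, 2002.

R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.

## A APPENDIX

### A.1 COMPARISON WITH RELATED WORK

**Earlier proofs.** The source paper follows a route due to Srebro et al. (2010), also used by Lei et al. (2019) and Foster & Rakhlin (2019). Its hardest ingredient is a combinatorial theorem that bounds $\ell_\infty$ covering numbers by the fat-shattering dimension.

The shortest earlier route we know covers the linear class directly and then applies Dudley's chaining. The cover can come from the mistake-bound argument of Zhang (2002), as in Mustafa et al. (2021), whose bound already has the same total power $3/2$ of logarithms as ours. It can also come from the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986; Ledoux & Talagrand, 1991). Li et al. (2026) give a self-contained account of this version for a different class.

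Written out, that version needs a Gaussian shift estimate, a bound on Gaussian maxima, a packing argument, the passage from packings to covers, a finite-class maximal inequality, and a count of the links between successive nets. We apply the Gaussian shift to the Rademacher sum itself, so there is nothing to pack, cover or count. A sum over dyadic scales remains, in the form of the identity (5).

**Borrowed ideas.** Step 1 in the proof of Lemma 4 is the PAC-Bayesian change of measure between Gaussians (Langford & Shawe-Taylor, 2002; McAllester, 2003). The corresponding Rademacher bound under a relative entropy constraint appears in Kakade et al. (2008). Audibert & Bousquet (2007) and Asadi et al. (2018) use such estimates at many scales. Zhou et al. (2022) replace nets by noisy copies of the parameter, including Gaussian noise with halving variances in a mean estimation example. Lemma 4 is a version of their idea, for which the identity $S_t-S_{2t}=S_t(\mathrm{Id}-S_t)$ gives a direct proof.

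The extension of the loss is that of McShane (1934). The orthogonal inputs and the fourth-moment estimate in Proposition 11 are standard devices; see, for example, Li et al. (2026).

### A.2 OUTLINE OF THE PROOFS

Section A.3 records two standard facts. Section A.4 proves Lemma 4 and Theorem 6, and Section A.5 proves Theorem 9. Section A.6 proves Proposition 11, which the upper bounds do not use.

### A.3 PRELIMINARIES

For a loss with values in $[0,M]$, the textbook Rademacher bound (Mohri et al., 2018, Theorem 3.3) states that, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy
$$R(f)\le\widehat R_D(f)+2\hat{\mathfrak R}_D(\mathcal L)+3M\sqrt{\frac{\ln(2/\delta)}{2n}}.\tag{2}$$

Let $Z_1,\dots,Z_m$ be centered Gaussian variables with variances at most $A^2$, not necessarily independent. Since $\mathbb Ee^{Z_a^2/(4A^2)}\le\sqrt2$, Jensen's inequality gives
$$\mathbb E\max_{a}Z_a^2\le4A^2\ln\sum_{a=1}^m\mathbb Ee^{Z_a^2/(4A^2)}\le4A^2\ln(2m).\tag{3}$$

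### A.4 BOUNDS FOR MDC WITH $\ell_2$ LIPSCHITZ LOSS

#### A.4.1 Proof of Lemma 4

**Step 1: one scale.** We show that continuous functions $u_i$ with $|u_i|\le c$, where $c>0$, satisfy
$$\mathfrak R(S_tu)\le\frac{c\Lambda}{\sqrt{nt}}.\tag{4}$$
Let $U=\sum_i\epsilon_iu_i$, $\lambda>0$ and $w\in\mathcal W$. Substitute $g\mapsto g+w/\sqrt t$ in the Gaussian integral, and then apply Jensen's inequality:
$$\mathbb E_ge^{\lambda U(\sqrt tg)}=\mathbb E_g\exp\Big(\lambda U(w+\sqrt tg)-\frac{\langle w,g\rangle}{\sqrt t}-\frac{\|w\|_2^2}{2t}\Big)\ge\exp\Big(\lambda S_tU(w)-\frac{\Lambda^2}{2t}\Big).$$
The left side does not depend on $w$. Take logarithms, the supremum over $w$, and the expectation over $\epsilon$. By Jensen's inequality and $\cosh z\le e^{z^2/2}$,
$$\lambda n\,\mathfrak R(S_tu)\le\frac{\Lambda^2}{2t}+\ln\mathbb E_g\mathbb E_\epsilon e^{\lambda U(\sqrt tg)}\le\frac{\Lambda^2}{2t}+\frac{n\lambda^2c^2}{2}.$$
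The choice $\lambda=\Lambda/(c\sqrt{nt})$ gives (4).

**Step 2: telescoping.** Put $t_r=2^r\Lambda^2/n$. Since $S_{t_r}S_{t_r}=S_{t_{r+1}}$,
$$\psi=(\psi-S_{t_0}\psi)+\sum_{r=0}^{J-1}S_{t_r}(\psi-S_{t_r}\psi)+S_{t_J}\psi.\tag{5}$$
The first term is bounded pointwise by $\gamma\sqrt{t_0}=\gamma\Lambda/\sqrt n$. By (4) with $c=\gamma\sqrt{t_r}$, each term of the sum has complexity at most $\gamma\Lambda/\sqrt n$. By (4) with $c=M$, the last term has complexity at most $M2^{-J/2}$. Adding these bounds proves the lemma. ∎

#### A.4.2 Proof of Theorem 6

Fix $D$, and let $\|\cdot\|$ denote the norm in the Lipschitz assumption.

**Step 1: extend the loss.** The noise moves $w$ outside $\mathcal W$, where nothing is assumed. For $w\in\mathbb R^N$, define
$$\psi_i(w)=\min\Big\{M,\ \inf_{f\in\mathcal F}\big[\ell(f(x_i),y_i)+\mu\|f_w(x_i)-f(x_i)\|\big]\Big\}\in[0,M].$$
By the Lipschitz assumption, $\psi_i(w)=\ell(f_w(x_i),y_i)$ on $\mathcal W$, so $\mathfrak R(\psi)=\hat{\mathfrak R}_D(\mathcal L)$. By the triangle inequality, $|\psi_i(w)-\psi_i(w')|\le\mu\|f_w(x_i)-f_{w'}(x_i)\|$ for all $w,w'\in\mathbb R^N$. In particular, $\psi_i$ is continuous.

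**Step 2: compute $\gamma$.** Fix $i$ and let $Z_{js}=\langle g,\Phi^j_s(x_i)\rangle$, a centered Gaussian variable with variance at most $A^2$. Adding $\sqrt tg$ to $w$ changes coordinate $j$ of $f_w(x_i)$ by at most $\sqrt t\max_s|Z_{js}|$. By Jensen's inequality and (3),
$$|\psi_i-S_t\psi_i|\le\mu\sqrt t\Big(\sum_{j=1}^q\mathbb E\max_sZ_{js}^2\Big)^{1/2}\le\kappa\mu A\sqrt t,\qquad\kappa=2\sqrt{q\ln(2k)}.$$
Hence Lemma 4 applies with $\gamma=\kappa\mu A$.

**Step 3: choose $J$.** If $L\le1$, then $\mathfrak R(\psi)\le M\le e\mu B/\sqrt n$. If $L>1$, use Lemma 4 with $J=\lfloor3L\rfloor$. Then $J+1\le4L$, and since $2^{3/2}>e$,
$$M2^{-J/2}\le\sqrt2\,Me^{-L}=\sqrt2\,\mu B/\sqrt n.$$
In both cases,
$$\hat{\mathfrak R}_D(\mathcal L)\le\frac{\mu B}{\sqrt n}(3+4\kappa L).\tag{6}$$
Substituting (6) into (2) proves the theorem. ∎

### A.5 BOUNDS FOR MDC WITH $\ell_\infty$ LIPSCHITZ LOSS

#### A.5.1 Proof of Theorem 9

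Steps 1 and 3 of A.4.2 hold for any norm and any $\kappa>0$. For the $\ell_\infty$ norm, (3) turns the estimate in Step 2 into
$$|\psi_i-S_t\psi_i|\le\mu\sqrt t\Big(\mathbb E\max_{j,s}Z_{js}^2\Big)^{1/2}\le\kappa\mu A\sqrt t,\qquad\kappa=2\sqrt{\ln(2qk)}.$$
So (6) holds with this $\kappa$, and (2) completes the proof. ∎

### A.6 GENERALIZATION BOUNDS FOR DIFFERENT WEIGHT CONSTRAINTS

#### A.6.1 Proof of Proposition 11

The assumptions follow from the definitions and Section 2.2. Let the input be the basis vector $e_a$ with probability $p_a$ for $a\in I$, and $0$ with the remaining probability. Let the label be constant, and let $\hat p_a$ be the frequency of $e_a$ in $D$.

For $a=(j,s)\in I$ with $\hat p_a<p_a$, set $w^j_s=\lambda_ae_a$. Set all other weights to zero. The loss is then $\lambda_a$ at each selected $e_a$, and $0$ at every other point of the support. Therefore
$$\sup_f\big(R(f)-\widehat R_D(f)\big)\ge\sum_{a\in I}\lambda_a(p_a-\hat p_a)_+.\tag{7}$$

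(a) Take $p_a=1/(2n)$. At least $n$ of the basis vectors are absent from $D$, so the right side of (7) is at least $1/2$.

(b) Take $p_a=\lambda_a^2/(2\Lambda^2)$, so that $1/n\le p_a\le1/2$. The centered binomial variable $X=n(\hat p_a-p_a)$ has variance $v\ge np_a/2\ge1/2$, and $\mathbb EX^4\le v+3v^2\le5v^2$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{v^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\sqrt{v/5}\ge\sqrt{np_a/10}.$$
Hence $\mathbb E(p_a-\hat p_a)_+=\mathbb E|X|/(2n)\ge\lambda_a/(\Lambda\sqrt{80n})$. Taking expectations in (7) gives the lower bound $\Lambda/\sqrt{80n}\ge\Lambda/(9\sqrt n)$. ∎
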